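\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\RB{\mathbb{R}}
\def\FC{\mathcal{F}}
\def\LC{\mathcal{L}}
\def\TC{\mathcal{T}}
\def\tL{\widetilde{\mathcal{L}}}
\def\tP{\widetilde{P}}
\def\tE{\widetilde{E}}
\def\hX{\hat{X}}
\def\hG{\hat{G}}
\def\hv{\hat{\vartheta}}
\def\vt{\vartheta}

\begin{document}

\title{Robust duality without a horizon:\\ the classification of robust forward utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a complete It\^o market with deterministic, time-dependent coefficients, whose market price of risk is bounded and bounded away from zero. An opponent may perturb the drift at a smooth running penalty, whose Hessian is locally bounded above and below, uniformly in time. We prove a one-to-one correspondence between the following two sets:
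\begin{enumerate}
\item[(i)] the smooth deterministic utilities $u(t,x)$, satisfying the Inada conditions, which reproduce themselves under robust portfolio optimization over every horizon, taken up to an additive constant;
\item[(ii)] the probability measures on $[0,\infty)$ with finite positive mean.
\end{enumerate}
The measure is the law, in the worst case scenario, of the limit as $t\to\infty$ of the product of the optimal wealth and the optimal density. No growth condition is imposed on $u$, and the set (ii) depends neither on the market nor on the penalty.

For this class of models the result describes all solutions of the ill-posed equation for robust forward criteria of K\"allblad, Ob\l\'oj and Zariphopoulou. It plays the part that Widder's theorem plays when there is no model uncertainty. We deduce that every such utility has relative risk aversion at least one, and we give two examples.
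\end{abstract}

\section{Introduction}

This paper determines the utility functions for which the robust optimal portfolio problem has a solution that does not depend on the horizon.

We start from the dynamic duality of \O ksendal and Sulem \cite{OS}. An investor with utility $U$ at time $T$ faces an opponent who perturbs the drift of the risky asset and pays a convex running penalty $\rho$. Under integrability conditions, it is shown in \cite{OS} that the optimal wealth $\hX$ is the adjoint process of the dual problem, and that the optimal density $\hG$ is the adjoint process of the primal problem. The two are tied together by $\hG_T=U'(\hX_T)$, and by a first order condition which equates the marginal penalty with the deflated risky position. In the robust examples solved there, $U$ is logarithmic and the solution is the same for every $T$. It is natural to ask for all the cases in which one pair $(\hX,\hG)$ serves every horizon.

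For this the utility must depend on time, and $u(t,\cdot)$ must be the value function at time $t$ for the terminal utility $u(T,\cdot)$, for all $t<T$. Such a $u$ is called a \emph{forward}, or horizon-unbiased, utility \cite{HH,MZ}. Without model uncertainty the smooth deterministic forward utilities are known \cite{BRT,MZ}. Duality turns their equation into the ill-posed heat equation, and Widder's theorem \cite{W} represents its positive solutions as Laplace transforms of measures.

Robust forward criteria were introduced by K\"allblad, Ob\l\'oj and Zariphopoulou \cite{KOZ}. For criteria without volatility they arrive, formally, at the equation
\begin{equation}\label{hjb}
u_t+\min_{\vt\in\RB^d}\Big\{\rho(t,\vt)-\frac12|\vt|^2\,\frac{u_x^2}{u_{xx}}\Big\}=0;\qquad t\ge0,\ x>0,
\end{equation}
where $\vt$ is the perturbed market price of risk. They solve the case of logarithmic utility and quadratic penalty. Equation \eqref{hjb} has to be solved in the ill-posed direction of time, and for a general penalty its dual is still fully nonlinear.

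We find all its smooth solutions that satisfy the Inada conditions, for deterministic penalties satisfying assumptions (A1)--(A3) of Section \ref{sec2}. Start the investor with unit wealth at time $0$. We prove that in the worst case scenario the limit
\begin{equation}
\Lambda=\lim_{t\to\infty}\hX_t\hG_t
\end{equation}
exists, and that
\begin{equation}
u\ \longmapsto\ \text{law of }\Lambda
\end{equation}
is a bijection from the solutions, modulo constants, onto the probability measures on $[0,\infty)$ with finite positive mean (Theorem \ref{main}). Thus the complete invariant of a robust forward utility is the limit law of the product of the two adjoint processes of \cite{OS}. The logarithmic utilities are the Dirac masses. The coefficients may oscillate forever, and no periodicity or convergence in time is assumed.

In Section \ref{sec2} we pass to the variable $z=u-\log u_x$, in which \eqref{hjb} becomes a uniformly parabolic conservation law for a bounded unknown. In Section \ref{sec3} we study the long run behaviour of the associated diffusion. The main tools are an exponential estimate that is uniform in time and in the solution, and the identification of the tail $\sigma$-field. In Section \ref{sec4} we prove the classification. For uniqueness we play each of two investors against the worst case scenario of the other. This bounds the relative entropy of the two scenarios, and the tail $\sigma$-field then forces it to vanish.

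Homothetic robust forward criteria are constructed in \cite{CL,LLL}, in other models of uncertainty. For the quadratic penalty the substitution $-e^{-u}$ removes the uncertainty (see \cite{S}), and our conservation law is Burgers' equation. Its bounded entire solutions are represented by probability measures through the Cole--Hopf formula; see Gallay and Scheel \cite[Section 5]{GS} and the reference given there. No such formula is available here. The cross comparison in our uniqueness proof is in the spirit of the monotonicity argument of Lasry and Lions \cite{LL}. The exchange of paths in Proposition \ref{tail} goes back to Karlin and McGregor \cite{KM}, and tail $\sigma$-fields of time-homogeneous diffusions were described by R\"osler \cite{R}. We do not treat random coefficients, which \cite{KOZ} and \cite{OS} allow, nor jumps, nor the constraint-type penalties of multiple-prior models.

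\section{Robust forward utilities}\label{sec2}

\subsection{Model uncertainty setup}

Let $W$ be the coordinate process on $C([0,\infty);\RB^d)$, with filtration $(\FC_t)$, and let $Q$ be Wiener measure. There is a risk free asset with price $1$, and there are $d$ risky assets with
$$dS_i(t)=S_i(t)\,(\sigma(t)\,dW_t)_i,$$
where $\sigma(t)$ is a deterministic invertible matrix, continuous in $t$.

A \emph{scenario} is a bounded progressively measurable $\RB^d$-valued process $\vt$. Let $P^\vt$ be the probability on $\FC_\infty$ under which $B^\vt_t=W_t-\int_0^t\vt_r\,dr$ is a Brownian motion. These measures are all equivalent on each $\FC_T$, and processes are defined up to the common null sets. The reference model is a deterministic scenario $\lambda(t)$. The drift perturbation of \cite{OS} is $\mu=\sigma(\vt-\lambda)$; as in \cite{KOZ}, we implement it by a change of measure. The penalty $\rho(t,\vt)$ is deterministic. Throughout the paper we assume:
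\begin{enumerate}
\item[(A1)] $\rho\in C^\infty([0,\infty)\times\RB^d)$, $\rho\ge0$ and $\rho(t,\lambda(t))=0$.
\item[(A2)] For each bounded $K\subset\RB^d$, the eigenvalues of $\nabla^2\rho(t,\vt)$, for $t\ge0$ and $\vt\in K$, lie in a compact subset of $(0,\infty)$.
\item[(A3)] $0<\inf_t|\lambda(t)|\le\sup_t|\lambda(t)|<\infty$.
\end{enumerate}
Here $\nabla$ acts on $\vt$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\rho$.

A \emph{portfolio} starting from $(t,x)$ is a progressively measurable process $\pi$ such that the wealth $X_r=x+\int_t^r\pi\cdot dW$ is well defined and positive. The amounts held in the risky assets are $(\sigma^\top)^{-1}\pi$.

\begin{definition}[Robust forward utility]
A \emph{dynamic utility} is a function $u\in C^\infty([0,\infty)\times(0,\infty))$ with $u_x>0$, $u_{xx}<0$, $u_x(t,0+)=\infty$ and $u_x(t,\infty)=0$. Put
$$I_{t,T}(\pi,\vt)=E^\vt\Big[u(T,X_T)+\int_t^T\rho(r,\vt_r)\,dr\Big],$$
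with the value $-\infty$ if the negative part is not integrable. We call $u$ a \emph{robust forward utility} if
\begin{equation}\label{self}
u(t,x)=\sup_\pi\inf_\vt I_{t,T}(\pi,\vt)\qquad\text{for all }0\le t<T,\ x>0.
\end{equation}
\end{definition}

We write
$$w=-\frac{u_x^2}{u_{xx}},\qquad m=xu_x,\qquad v(t,y)=\sup_{x>0}\{u(t,x)-xy\},$$
and
$$F(t,l)=\min_\vt\Big\{\frac l2|\vt|^2+\rho(t,\vt)\Big\};\qquad l\ge0.$$
The relative risk aversion is $m/w$, and \eqref{hjb} reads $u_t+F(t,w)=0$.

\subsection{The forward problem and its associated conservation law}

\begin{proposition}[Forward problem and associated equation]\label{nec}
Every robust forward utility solves \eqref{hjb}.
\end{proposition}

The converse is part of Proposition \ref{dual}.

\begin{proof}
Fix $(t,x)$; in this proof constants may depend on this point and on $u$. Let $\delta=u_t+F(t,w)$, let $\vt_0$ be the minimizer in $F(t,w)$, and let $T=t+h$ with $h$ small.

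(i) Put $y=u_x(t,x)$, and let $dG=-G\,\vt\cdot dB^\vt$ with $G_t=y$. Take $\vt=\vt_0$ until $G$ leaves $(y/2,2y)$, and $\vt=0$ afterwards. For every portfolio, $GX$ is a $P^\vt$-supermartingale. Since $v_t=u_t$ and $y^2v_{yy}=w$, It\^o's formula gives
$$I_{t,T}(\pi,\vt)\le xy+E^\vt\Big[v(T,G_T)+\int_t^T\rho\,dr\Big]=u(t,x)+\delta h+o(h).$$
Hence $\delta\ge0$.

(ii) Suppose $\delta>0$, and put $\pi_0=-\vt_0u_x/u_{xx}$. At $(t,x)$ the convex function
$$\vt\mapsto u_t+\tfrac12|\pi_0|^2u_{xx}+\pi_0\cdot\vt\,u_x+\rho$$
has the strict minimum $\delta$, at $\vt_0$. By convexity and continuity it is at least $\epsilon(1+|\vt|)$, for some $\epsilon>0$, on a neighbourhood $[t,t+\eta]\times[x-\eta,x+\eta]$ with $\eta<x$. Hold $\pi_0$ until the time $\tau$ when $|X-x|=\eta$, and hold nothing afterwards. For any scenario put $J=E^\vt\int_t^{\tau\wedge T}(1+|\vt_r|)\,dr$ and $p=P^\vt(\tau<T)$. Then $p\le C(J+\sqrt h)$ and $J\ge h(1-p)$, so
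$$I_{t,T}(\pi,\vt)-u(t,x)\ge\epsilon J-Chp\ge\frac\epsilon2(J+h)-Ch(J+\sqrt h)\ge\frac{\epsilon h}4$$
for small $h$, uniformly in $\vt$. This contradicts \eqref{self}.
\end{proof}

For $k\in[0,1]$ define
\begin{equation}
H(t,k)=-\min_\vt\Big\{\frac{1-k}2|\vt|^2+k\rho(t,\vt)\Big\},
\end{equation}
so that $H(t,k)=-kF(t,1/k-1)$ for $k>0$. Let $\theta(t,k)$ be the minimizer, and put
$$\Sigma=\theta-\nabla\rho(t,\theta),\qquad a=\tfrac12|\Sigma|^2.$$

\begin{lemma}\label{coef}
These functions are smooth on $[0,\infty)\times[0,1]$, and
\begin{gather}
\theta=k\Sigma,\qquad-\nabla\rho(t,\theta)=(1-k)\Sigma,\label{foc}\\
H_k=\tfrac12|\theta|^2-\rho(t,\theta),\qquad kH_k-H=k^2a,\qquad H_{kk}=2a+ka_k.\label{ids}
\end{gather}
Moreover $c\le a\le C$, $c\le H_{kk}\le C$, $|H|+|H_k|+|a_k|\le C$, and
\begin{equation}\label{bilip}
c|k-k'|\le|\theta(t,k)-\theta(t,k')|\le C|k-k'|.
\end{equation}
\end{lemma}

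\begin{proof}
The first order condition $(1-k)\theta+k\nabla\rho(t,\theta)=0$ gives \eqref{foc}, and smoothness follows from the implicit function theorem. The envelope theorem gives the first identity in \eqref{ids}, and the other two follow from it.

Comparison with $\vt=0$ gives $\rho(t,\theta)\le\rho(t,0)\le C$. Also $\rho(t,\vt)\ge c(|\vt-\lambda|-1)$ by convexity. So $\theta$ is bounded. By \eqref{foc},
$$|\Sigma|=|\theta|+|\nabla\rho(t,\theta)|\ge|\theta|+c|\theta-\lambda|\ge c.$$
Differentiating the first order condition gives $\theta_k=((1-k)I+k\nabla^2\rho)^{-1}\Sigma$, and $H_{kk}=\Sigma\cdot\theta_k$. This yields all the bounds except the lower one in \eqref{bilip}. That one holds because $H_k$ is a Lipschitz function of $\theta$ and $H_{kk}\ge c$.
\end{proof}

Let $u$ be a dynamic utility. By the Inada conditions,
$$x\mapsto z=u(t,x)-\log u_x(t,x)$$
is an increasing diffeomorphism of $(0,\infty)$ onto $\RB$. Let $\chi(t,z)$ be its inverse, and put
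$$\xi(t,z)=-\log u_x(t,\chi(t,z)),\qquad\beta=\xi_z.$$
From now on $w$ and $m$ are also regarded as functions of $(t,z)$. Direct differentiation gives
\begin{equation}\label{change}
u=z-\xi,\qquad\beta=\frac1{1+w},\qquad m=\chi e^{-\xi},\qquad\chi_z=e^\xi(1-\beta),\qquad m_z=\beta(w-m).
\end{equation}
With all coefficients evaluated at $(t,\beta(t,z))$, let
$$\LC=\partial_t+a\,\partial_{zz}+H_k\,\partial_z.$$

\begin{proposition}[Change of variables]\label{cov}
A dynamic utility solves \eqref{hjb} if and only if $\LC m=0$ and
\begin{equation}\label{xi}
\xi_t+a(t,\xi_z)\,\xi_{zz}+H(t,\xi_z)=0.
\end{equation}
\end{proposition}

\begin{proof}
Differentiating $u(t,\chi)=z-\xi$ in $t$ gives $\chi_t=-e^\xi(u_t+\xi_t)$. Since $F(t,w)=-H/\beta$, equation \eqref{hjb} is equivalent to
\begin{equation}\label{chit}
e^{-\xi}\chi_t+\xi_t+H/\beta=0.
\end{equation}
If \eqref{chit} holds, then $\chi_{tz}=\chi_{zt}$ gives $\xi_t=-H-(H/\beta)_z$. This is \eqref{xi}, because $(H/k)_k=a$ by \eqref{ids}.

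Now assume \eqref{xi}. Using $m_z=1-\beta(1+m)$ and \eqref{ids}, we get
$$\LC m=m_t+(1+m)(a\beta^2-\beta H_k-a\beta_z)+H_k-a\beta=m_t+(1+m)\xi_t+H/\beta.$$
This is the left side of \eqref{chit}, and both implications follow.
\end{proof}

\section{Long run behaviour of the worst case scenario}\label{sec3}

We call \emph{profile} any smooth solution $\beta:[0,\infty)\times\RB\to[0,1]$ of the conservation law
\begin{equation}\label{cl}
\beta_t+\big(a(t,\beta)\beta_z\big)_z+H(t,\beta)_z=0.
\end{equation}
A profile has a primitive $\xi$ solving \eqref{xi}, unique up to a constant. Its derivatives are bounded on each strip $[0,T]\times\RB$; see Appendix \ref{app}. Put $\tL=\LC+a_k\beta_z\partial_z$. From \eqref{ids}, \eqref{xi} and \eqref{cl},
\begin{equation}\label{harm}
\tL\beta=0,\qquad\LC\xi=a\beta^2,\qquad\LC e^{-\xi}=0.
\end{equation}
For smooth $M$ we have $(\LC M)_z=\tL M_z+H_{kk}\beta_zM_z$ and $\tL(\beta M)=\beta\LC M+(2a+\beta a_k)\beta_zM_z$. So the last identity in \eqref{ids} gives
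\begin{equation}\label{inter}
\tL(M_z+\beta M)=(\partial_z+\beta)\,\LC M.
\end{equation}
Let $P_{t,z}$ and $\tP_{t,z}$ be the laws of the diffusions $Z$ started from $(t,z)$ with generators $\LC$ and $\tL$. Along a path we write $\beta_r=\beta(r,Z_r)$.

\subsection{Convergence and exponential estimates}

\begin{proposition}[Convergence and monotonicity]\label{conv}
Let $\beta$ be a profile. The laws $P_{t,z}$ and $\tP_{t,z}$ are equivalent, and
\begin{equation}\label{rh}
\tP_{t,z}(A)\le C\,P_{t,z}(A)^c\quad\text{for every event }A.
\end{equation}
The limit $\beta_\infty=\lim_r\beta_r$ exists a.s., and $\beta(t,z)=\tE_{t,z}\beta_\infty$. Moreover $\beta$ is nondecreasing in $z$.
\end{proposition}

\begin{proof}
For a large constant $N$,
$$\LC e^{N\beta}=e^{N\beta}(N^2a-Na_k)\beta_z^2\ge\beta_z^2.$$
Hence the conditional expectation of $\int_\tau^\infty\beta_z(r,Z_r)^2dr$ at any stopping time $\tau$ is at most $C$. The Girsanov kernel from $\LC$ to $\tL$ is $a_k\beta_z/\sqrt{2a}$, so it defines a BMO martingale of norm at most $C$. Equivalence and \eqref{rh} follow from Appendix \ref{app}(c) and H\"older's inequality. Under $\tP_{t,z}$ the process $\beta_r$ is a bounded martingale, so it converges, and
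\begin{equation}\label{energy}
\tE_{t,z}\int_t^\infty\beta_z(r,Z_r)^2\,dr\le C.
\end{equation}

Run the $\tL$-diffusion from $z<z'$ with the same Brownian motion, so that $Z_r\le Z'_r$. By \eqref{energy} and the strong law for martingales,
$$0\le Z'_r-Z_r=\int_t^r\big[H_k(s,\beta'_\infty)-H_k(s,\beta_\infty)\big]\,ds+o(r).$$
Since $H_{kk}\ge c$, this forces $\beta_\infty\le\beta'_\infty$. Now take expectations.
\end{proof}

For $k\in[0,1]$ put
$$A^k(t,z)=kz-\xi(t,z)-\int_0^tH(r,k)\,dr,\qquad\bar A^k(t)=\sup_zA^k(t,z),$$
and
\begin{equation}\label{D}
D(t,z,k)=\bar A^k(t)-A^k(t,z)=\sup_{y\in\RB}\int_z^y(k-\beta(t,s))\,ds\in[0,\infty].
\end{equation}
We have $A^k_z=k-\beta$ and
$$\LC A^k=-\big[H(t,k)-H(t,\beta)-H_k(t,\beta)(k-\beta)\big]\le-c(k-\beta)^2.$$
So there is $\kappa>0$, depending only on $\rho$, such that under $P_{t,z}$
\begin{equation}\label{super}
\exp\Big(\kappa A^k(r,Z_r)+\kappa^2\int_t^r(\beta_s-k)^2ds\Big)\quad\text{is a supermartingale.}
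\end{equation}
By \eqref{xi}, $A^k$ also solves $A^k_t+aA^k_{zz}+hA^k_z=0$, where $h=\int_0^1H_k(t,\beta+s(k-\beta))\,ds$ is bounded. Since $A^k$ has linear growth, the maximum principle shows that
\begin{equation}\label{mono}
\bar A^k(t)\text{ is nondecreasing in }t.
\end{equation}

\begin{proposition}[Uniform exponential estimates]\label{expo}
For every profile, all $(t,z)$, $\ell>0$, $T>0$ and $0<\epsilon\le1$,
\begin{align}
P_{t,z}\big(D(t,z,\beta_\infty)>\ell\big)&\le2e^{-\kappa\ell},\label{e1}\\
P_{0,0}\Big(\sup_{r\ge T}|\beta_r-\beta_T|>2\epsilon\Big)&\le2\epsilon^{-1}e^{-\kappa^2\epsilon^2T/4}.\label{e2}
\end{align}
Estimate \eqref{e2}, with $r\le T'$, also holds for solutions of \eqref{cl} on $[0,T']\times\RB$ that take values in $[0,1]$, are nondecreasing in $z$ and have bounded derivatives.
\end{proposition}

\begin{proof}
Suppose $\beta_\tau=k$ at some time $\tau\ge t$. The concave function $A^k(\tau,\cdot)$ is then maximal at $Z_\tau$. By \eqref{mono},
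$$A^k(\tau,Z_\tau)=\bar A^k(\tau)\ge A^k(t,z)+D(t,z,k).$$
The maximal inequality for \eqref{super} therefore gives, for $j\ge0$,
\begin{equation}\label{hit}
P_{t,z}\Big(\exists\,\tau\ge t:\ \beta_\tau=k,\ \int_t^\tau(\beta_s-k)^2ds\ge j\Big)\le e^{-\kappa D(t,z,k)-\kappa^2j}.
\end{equation}

The function $D(t,z,\cdot)$ is convex and lower semicontinuous, and it vanishes at $\beta(t,z)$. So the set of $k>\beta(t,z)$ with $D>\ell$ is either empty or an interval $(k_0,1]$. If $\beta_\infty>k>k_0$, the continuous path $\beta_r$ hits $k$. Hence $P_{t,z}(\beta_\infty>k)\le e^{-\kappa\ell}$. Let $k\downarrow k_0$, and argue in the same way below $\beta(t,z)$. This proves \eqref{e1}.

On the event in \eqref{e2}, the path hits two adjacent points of $\epsilon\mathbb Z\cap[0,1]$ after time $T$. For one of them, say $k$, we have $\int_0^T(\beta_s-k)^2ds\ge\epsilon^2T/4$. Summing \eqref{hit} over the grid gives \eqref{e2}. This argument is unchanged on a finite horizon.
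\end{proof}

\begin{proposition}[Relation between the two laws]\label{mix}
Let $\beta$ be a profile with $P_{0,0}(\beta_\infty=0)=0$. Then for all $(t,z)$ we have $\beta_\infty>0$ and $\xi(r,Z_r)\to\infty$, $P_{t,z}$-a.s. Moreover $\xi(t,-\infty)=-\infty$, and for every Borel function $f\ge0$,
\begin{equation}\label{MF}
E_{t,z}\Big[\frac{f(\beta_\infty)}{\beta_\infty}\Big]=\int_{-\infty}^ze^{\xi(t,y)-\xi(t,z)}\,\tE_{t,y}[f(\beta_\infty)]\,dy.
\end{equation}
\end{proposition}

\begin{proof}
For bounded Borel $g$, the function $M^g(t,z)=E_{t,z}g(\beta_\infty)$ solves $\LC M^g=0$. The strong maximum principle, applied with $g=1_{\{0\}}$, gives $\beta_\infty>0$ a.s.\ from every starting point. Then $\xi(r,Z_r)\to\infty$, because $\LC\xi=a\beta^2$ and the martingale part is $o(r)$.

Suppose $e^{-\xi(t,\cdot)}\le K$. Letting $z\to-\infty$ in $e^{-\xi(t,z)}\ge E_{t,z}e^{-\xi(T,Z_T)}$ gives $e^{-\xi(T,\cdot)}\le K$ for all $T>t$. So $e^{-\xi(r,Z_r)}$ is a bounded positive martingale that tends to $0$. This is impossible, and hence $\xi(t,-\infty)=-\infty$.

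Let $g$ be smooth, and put $M(t,z)=E_{t,z}g(\beta_T)$ for $t\le T$. By \eqref{inter},
$$e^{-\xi}(e^\xi M)_z(t,y)=\tE_{t,y}\big[\beta_Tg(\beta_T)+g'(\beta_T)\beta_z(T,Z_T)\big].$$
Multiply by $e^\xi$ and integrate over $y\in[z',z]$. By \eqref{energy}, the contribution of the last term tends to $0$ along a sequence $T\to\infty$. We obtain
$$\big[e^\xi M^g\big](t,z)-\big[e^\xi M^g\big](t,z')=\int_{z'}^ze^{\xi(t,y)}\tE_{t,y}[\beta_\infty g(\beta_\infty)]\,dy.$$
Both sides are finite signed measures as functionals of $g$, so the identity extends to bounded Borel $g$. Let $z'\to-\infty$, take $g(k)=\min\{f(k)/k,n\}$, and let $n\to\infty$.
\end{proof}

\subsection{The tail $\sigma$-field}

Put $\TC_T=\sigma(Z_r:r\ge T)$ and $\TC=\bigcap_T\TC_T$.

\begin{proposition}\label{tail}
For every profile, $\TC=\sigma(\beta_\infty)$ up to $P_{0,0}$-null sets.
\end{proposition}

\begin{proof}
Let $Z$ and $Z'$ be independent copies under $P_{0,0}$.

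(i) \emph{On $\{\beta_\infty=\beta'_\infty\}$ the two paths meet at arbitrarily large times, a.s.} By independence it suffices to consider the event $\{\beta_\infty=\beta'_\infty=k\}$, where $k$ is an atom of the law of $\beta_\infty$. By \eqref{e1} and the Markov property, $ED(n,Z_n,\beta_\infty)\le C$. Fatou's lemma gives $\liminf_nD(n,Z_n,k)<\infty$ a.s.\ on $\{\beta_\infty=k\}$. By \eqref{mono},
$$A^k(n,Z_n)\ge A^k(0,0)-D(n,Z_n,k).$$
The supermartingale \eqref{super} has bounded paths. Therefore $\int_0^\infty(\beta_r-k)^2dr<\infty$ on $\{\beta_\infty=k\}$.

On the event considered, Cauchy--Schwarz now gives $Z_r-Z'_r=N_r+O(\sqrt r)$, where $N$ is a continuous martingale with $cr\le\langle N\rangle_r\le Cr$. By the law of the iterated logarithm, $Z-Z'$ changes sign at arbitrarily large times.

(ii) Fix $t$ and a bounded nondecreasing function $g$. Put $Y=E[g(Z_t)\mid\TC]$, and define $Y'$ from $Z'$ in the same way. Let $\tau$ be the first meeting time after $t$, and let $A\in\TC\otimes\TC'$ be contained in $\{\beta_\infty\ge\beta'_\infty\}$. On $\{\tau<\infty\}$, exchange the two paths before $\tau$. By the strong Markov property this preserves the joint law, and it leaves $A$ unchanged. Hence
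$$E\big[(g(Z_t)-g(Z'_t))1_A;\ \tau<\infty\big]=0.$$
On $A\cap\{\tau=\infty\}$ we have $\beta_\infty>\beta'_\infty$ by (i). Since $\beta$ is nondecreasing, $Z_r>Z'_r$ for large $r$, and hence $Z_t>Z'_t$. It follows that $E[(Y-Y')1_A]\ge0$. So $Y\ge Y'$ a.s.\ on $\{\beta_\infty\ge\beta'_\infty\}$.

Let $y$ satisfy $0<P(Y>y)<1$. Then a draw of $\beta_\infty$ given $\{Y\le y\}$ is a.s.\ strictly smaller than an independent draw given $\{Y>y\}$. These two conditional laws are therefore mutually singular, and $\{Y>y\}\in\sigma(\beta_\infty)$ up to a null set. Thus $Y$ is a function of $\beta_\infty$.

(iii) By linearity and density, $E[g(Z_t)\mid\TC]$ is a function of $\beta_\infty$ for every bounded Borel $g$. If $A\in\TC$, the Markov property gives $P(A\mid Z_r,\,r\le t)=g_t(Z_t)$, and this tends to $1_A$ in $L^1$. Hence $1_A=\lim_tE[g_t(Z_t)\mid\TC]$ is a function of $\beta_\infty$.
\end{proof}

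\subsection{Profiles with a prescribed limit law}

\begin{proposition}\label{exist}
Every probability measure on $[0,1]$ is the law of $\beta_\infty$ under $P_{0,0}$ for some profile.
\end{proposition}

\begin{proof}
Consider first $\sum_{j=0}^np_j\delta_{k_j}$, with $k_0<\dots<k_n$ and all $p_j>0$. Fix $T,\epsilon>0$ and a smooth nondecreasing function $\phi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $y\in\RB^n$, solve \eqref{cl} on $[0,T]$ in the well-posed direction, from
$$\beta(T,z)=k_0+\sum_{j=1}^n(k_j-k_{j-1})\,\phi\Big(\frac{z-y_j}\epsilon\Big).$$
The solution takes values in $[0,1]$ and is nondecreasing in $z$. By Appendix \ref{app}(a) and (e), the functions
$$\Phi_j(y)=P_{0,0}(Z_T>y_j)-\sum_{i\ge j}p_i;\qquad1\le j\le n,$$
are continuous. The coefficients of $\LC$ are bounded by $C$ whatever $y$ is. So on a large cube $[-K,K]^n$ we have $\Phi_j>0$ where $y_j=-K$, and $\Phi_j<0$ where $y_j=K$. The Poincar\'e--Miranda theorem gives a common zero $y$.

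For this $y$ we have $y_1<\dots<y_n$, and these points cut $\RB$ into intervals of probabilities $p_0,\dots,p_n$ for $Z_T$. On the $j$th interval $\beta_T=k_j$, unless $Z_T$ is within $\epsilon$ of some $y_i$. By Appendix \ref{app}(e), the probability of this exception tends to $0$ with $\epsilon$.

Given any probability measure on $[0,1]$, we thus get horizons $T_n\to\infty$ and nondecreasing solutions $\beta^n$ on $[0,T_n]$ such that the law of $\beta^n_{T_n}$ converges weakly to it. By Appendix \ref{app}(a), a subsequence converges locally with all derivatives to a profile $\beta$. For each fixed $T$, the law of $\beta^n_T$ converges to that of $\beta_T$. The bound \eqref{e2} holds for every $\beta^n$ and for $\beta$, so letting $T\to\infty$ identifies the law of $\beta_\infty$.
\end{proof}

\section{The classification}\label{sec4}

\subsection{Dynamic duality for all horizons}

Let $u$ be a dynamic utility solving \eqref{hjb}. By Proposition \ref{cov}, $\beta=1/(1+w)$ is a profile. Put
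$$\Lambda=1/\beta_\infty-1.$$
Given $(t,x)$, let $Z$ be the strong solution of
\begin{equation}\label{Z}
dZ_r=H_k(r,\beta_r)\,dr+\Sigma(r,\beta_r)\cdot\big(dW_r-\theta(r,\beta_r)\,dr\big),\qquad\chi(t,Z_t)=x,
\end{equation}
and define
$$\hv_r=\theta(r,\beta_r),\qquad\hX_r=\chi(r,Z_r),\qquad\hG_r=e^{-\xi(r,Z_r)}.$$
Under $P^{\hv}$ the process $Z$ has generator $\LC$. By construction,
\begin{equation}
\hG_r=u_x(r,\hX_r)\quad\text{and}\quad\hX_r=-v_y(r,\hG_r)\qquad\text{for all }r\ge t.
\end{equation}

\begin{proposition}[Saddle point and the product $\hX\hG$]\label{dual}
Let $u$ be a dynamic utility solving \eqref{hjb}.
\begin{enumerate}
\item[a)] We have $w\le m$, the function $m$ is nonincreasing in $z$, and $m(t,z)=E_{t,z}\Lambda$.
\item[b)] $\hX$ is the wealth of the portfolio $\hat\pi=\hX\,(w/m)\,\hv$. For every $T>t$, every portfolio $\pi$ and every scenario $\vt$,
$$I_{t,T}(\pi,\hv)\le I_{t,T}(\hat\pi,\hv)=u(t,x)\le I_{t,T}(\hat\pi,\vt).$$
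In particular $u$ is a robust forward utility.
\end{enumerate}
\end{proposition}

\begin{proof}
a) By \eqref{change} and the Inada conditions,
\begin{equation}\label{chiint}
\chi(t,z)=\int_{-\infty}^ze^\xi(1-\beta)\,dy=\int_{-\infty}^zw\,d(e^\xi).
\end{equation}
By Proposition \ref{conv}, $w$ is nonincreasing in $z$. Hence $m\ge w$, and $m_z\le0$ by \eqref{change}. The process $m(r,Z_r)$ is a positive local martingale, so Fatou's lemma gives $E_{0,0}\Lambda\le m(0,0)<\infty$. Thus $\beta_\infty>0$ a.s. Now \eqref{MF} with $f(k)=1-k$, together with \eqref{chiint}, gives $E_{t,z}\Lambda=m(t,z)$.

b) Since $\LC m=\LC e^{-\xi}=0$, the ratio $\chi=m/e^{-\xi}$ solves
\begin{equation}\label{Qharm}
\LC\chi-2a\beta\,\chi_z=0.
\end{equation}
As $2a\beta=\Sigma\cdot\theta$, the operator in \eqref{Qharm} is the generator of \eqref{Z} under $Q$. So $d\hX=\chi_z\Sigma\cdot dW=\hat\pi\cdot dW$. Similarly $d\hG=-\hG\,\hv\cdot dB^{\hv}$.

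By \eqref{ids} and \eqref{harm}, $\LC(z-\xi)=-\rho(r,\theta)$. With \eqref{foc} this gives
$$du(r,\hX_r)=-\nabla\rho(r,\hv_r)\cdot(dW_r-\hv_r\,dr)-\rho(r,\hv_r)\,dr.$$
The coefficients are bounded, and therefore
\begin{equation}\label{gap}
I_{t,T}(\hat\pi,\vt)=u(t,x)+E^\vt\int_t^T\big[\rho(r,\vt_r)-\rho(r,\hv_r)-\nabla\rho(r,\hv_r)\cdot(\vt_r-\hv_r)\big]\,dr.
\end{equation}
The integrand is nonnegative, and it vanishes for $\vt=\hv$.

For any wealth process $X$, concavity gives $u(T,X_T)\le u(T,\hX_T)+\hG_T(X_T-\hX_T)$. Under $P^{\hv}$, the product $\hG X$ is a supermartingale, and $\hG\hX=m(r,Z_r)$ is a martingale by a). This gives the remaining inequality.
\end{proof}

\begin{remark}
By \eqref{foc}, $\nabla\rho(r,\hv_r)+\hG_r\hat\pi_r=0$. This is the first order condition for the drift perturbation in \cite[Proposition 3.2]{OS}. With $B^{\hv}$ as the driving Brownian motion, $\hG$ and $\hX$ are the adjoint processes $p_1$ and $p_2$ of \cite[Theorem 3.5]{OS}, for every horizon at once.
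\end{remark}

From now on the investor starts from $(t,x)=(0,1)$. We normalize the additive constant in $u$ by $u(0,1)=\log u_x(0,1)$, so that $Z_0=0$. For $l\ge0$ put
\begin{equation}\label{R}
u^\sharp(T,l)=\sup_{x>0}\{u(T,x)-l\log x\},\qquad R(T,x,l)=u^\sharp(T,l)-u(T,x)+l\log x\ge0.
\end{equation}
The next result is what allows us to dispense with growth conditions.

\begin{proposition}[Uniform integrability]\label{UI}
The family $R(T,\hX_T,\Lambda)$, $T\ge0$, is uniformly integrable under $P^{\hv}$.
\end{proposition}

\begin{proof}
Fix $T$ and omit it from the notation. Put $k=1/(1+l)$. Since $du=m\,d\log\chi$ and $m$ is nonincreasing, $R(\chi(z),l)=R^-(z,l)+R^+(z,l)$, where
$$R^-(z,l)=\int_{-\infty}^z(l-m)^+\,d\log\chi,\qquad R^+(z,l)=\int_z^\infty(m-l)^+\,d\log\chi.$$
By \eqref{change},
$$(m-l)\,d\log\chi=(1+l)(k-\beta)\,dz-l\,d\log m.$$
Integrate this identity and use \eqref{D}. To the left of $z$, the last term has the favourable sign. To the right, we integrate only while $m\ge l$, and the last term contributes at most $l\log(m(z)/l)\le m(z)$. Also $R^+=0$ unless $l<m(z)$. Hence
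\begin{equation}\label{Rpm}
R^-(z,l)\le(1+l)D(z,k),\qquad R^+(z,l)\le(1+m(z))(1+D(z,k)).
\end{equation}
By \eqref{e1} and \eqref{rh}, the second moment of $D(z,\beta_\infty)$ is at most $C$ under both $P_{T,z}$ and $\tP_{T,z}$. In particular
$$E_{T,z}\big[R^+(z,\Lambda)^2\big]\le C(1+m(z))^2.$$

For $R^-$ we use \eqref{MF}. For $y<z$, the definition of $R^-$ and \eqref{Rpm} give
$$kR^-(z,l)\le D(y,k)+\log\frac{\chi(z)}{\chi(y)}.$$
Applying \eqref{MF} with $f(k)=(kR^-(z,l))^2$, we get
$$E_{T,z}\Big[\frac{R^-(z,\Lambda)^2}{1+\Lambda}\Big]\le\int_{-\infty}^ze^{\xi(y)-\xi(z)}\Big(C+2\log^2\frac{\chi(z)}{\chi(y)}\Big)\,dy.$$
Now $e^\xi\,dy=d(e^\xi)+d\chi$. Moreover $\chi(z)/\chi(y)\le e^{\xi(z)-\xi(y)}$, because $m$ is nonincreasing. Since $\int_0^1\log^2s\,ds=2$, the right side is at most $C(1+m(z))$.

Write $R_T=R(T,\hX_T,\Lambda)$ and $m_T=m(T,Z_T)=E[\Lambda\mid\FC_T]$, with expectations under $P^{\hv}$. The two bounds and the Markov property give
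$$E\big[R_T^2/(1+\Lambda+m_T)\big]\le C(1+m_0).$$
By Cauchy--Schwarz, for every event $A$,
$$\big(E[R_T1_A]\big)^2\le C(1+m_0)\,E[(1+\Lambda+m_T)1_A].$$
The family $1+\Lambda+m_T$ is uniformly integrable, and the claim follows.
\end{proof}

\subsection{Relations between forward utilities and measures}

\begin{theorem}\label{main}
Assume (A1)--(A3). A dynamic utility is a robust forward utility if and only if it solves \eqref{hjb}. Moreover:
\begin{enumerate}
\item[a)] {\bf From utility to measure.} Let $u$ be a robust forward utility, and start from unit wealth at time $0$. Then $\hX_t\hG_t\to\Lambda$ a.s.\ and in $L^1$ under the worst case measure $P^{\hv}$. The law $\nu_u$ of $\Lambda$ is a probability measure on $[0,\infty)$ with mean $u_x(0,1)$.
\item[b)] {\bf From measure to utility.} Every probability measure $\nu$ on $[0,\infty)$ with finite positive mean equals $\nu_u$ for some robust forward utility $u$.
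\item[c)] {\bf Uniqueness.} If $\nu_{u^1}=\nu_{u^2}$, then $u^1-u^2$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion and a) follow from Propositions \ref{nec} and \ref{dual}, since $\hX_t\hG_t=m(t,Z_t)=E[\Lambda\mid\FC_t]$.

\medskip
b) Let $\bar m$ be the mean of $\nu$. By Proposition \ref{exist} there is a profile for which $\Lambda=1/\beta_\infty-1$ has law $\nu$ under $P_{0,0}$. Choose its primitive $\xi$ with $e^{-\xi(0,0)}=\bar m$, and define
$$m(t,z)=E_{t,z}\Lambda,\qquad\chi=me^\xi.$$

We first show that $m$ is finite and smooth. The functions $M_n(t,z)=E_{t,z}[\Lambda\wedge n]$ solve $\LC M_n=0$. By \eqref{MF} they satisfy $0\le(e^\xi M_n)_z\le e^\xi$. Given $T$, choose $K$ with $P_{0,0}(|Z_t|\le K)\ge1/2$ for all $t\le T$. Since $E_{0,0}M_n(t,Z_t)\le\bar m$, for each $t\le T$ there is a point $z\in[-K,K]$ with $M_n(t,z)\le2\bar m$. So the $M_n$ are locally bounded, uniformly in $n$. Their limit $m$ is therefore smooth, and $\LC m=0$.

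We have $\beta(t,z)=\tE_{t,z}\beta_\infty>0$. If $\beta=1$ at some point, the strong maximum principle gives $\beta\equiv1$ at later times. Then $\Lambda=0$ a.s., contrary to $\bar m>0$. Hence $0<\beta<1$.

Since $\beta$ is positive and nondecreasing, $\xi(t,\infty)=\infty$. By Proposition \ref{mix}, $\xi(t,-\infty)=-\infty$. By \eqref{MF},
$$\chi(t,z)=\int_{-\infty}^ze^\xi(1-\beta)\,dy.$$
So $\chi_z>0$ and $\chi(t,-\infty)=0$.

Suppose that $\chi(t,\cdot)\le K$ for some $t$ and $K$. By \eqref{Qharm}, $\chi$ is a supermartingale along a diffusion with bounded coefficients. Letting the starting point tend to $+\infty$ gives $\chi(T,\cdot)\le K$ for all $T>t$. Then $m(T,Z_T)\le Ke^{-\xi(T,Z_T)}\to0$, $P_{0,0}$-a.s., again contrary to $\bar m>0$. Hence $\chi(t,\cdot)$ maps $\RB$ onto $(0,\infty)$.

Define $u(t,\chi(t,z))=z-\xi(t,z)$. Then $u_x=e^{-\xi}$, so $u$ is a dynamic utility, and \eqref{change} holds. By Proposition \ref{cov} it solves \eqref{hjb}. Finally $\chi(0,0)=1$, so $\nu_u=\nu$.

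\medskip
c) Normalize $u^1$ and $u^2$, and let $\nu$ be their common measure, with mean $\bar m$. Denote the associated objects by $Z^i,X^i,G^i,\vt^i,\Lambda^i,R^i$, and put $P^i=P^{\vt^i}$. All of them are defined on the same space of paths $W$. Put
$$\Delta_T=(E^1+E^2)\int_0^T|\vt^1_t-\vt^2_t|^2\,dt.$$

\emph{Step 1: the cross comparison.} Apply \eqref{gap} to $u^i$, once with $\vt=\vt^i$ and once with the other scenario. Subtract, and add the results for $i=1,2$. The penalties cancel, and (A2) gives
\begin{equation}\label{cross}
c\,\Delta_T\le(E^2-E^1)\,u^1(T,X^1_T)+(E^1-E^2)\,u^2(T,X^2_T).
\end{equation}
Under $P^j$ we substitute, from \eqref{R},
$$u^i(T,X^i_T)=u^{i\sharp}(T,\Lambda^j)+\Lambda^j\log X^i_T-R^i(T,X^i_T,\Lambda^j).$$
Every term here is integrable. Indeed, $u^i(t,X^i_t)$, $\log X^i_t$ and $\log G^j_t$ are It\^o processes with bounded coefficients. This covers the left side, and also the logarithmic term, because $E^j[\Lambda^j\mid\FC_T]=X^j_TG^j_T$. Proposition \ref{UI}, used with $j=i$, then shows that $u^{i\sharp}(T,\cdot)$ is $\nu$-integrable. So the last term is integrable for $j\ne i$ as well.

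The terms $u^{i\sharp}$ cancel in \eqref{cross}, because $\Lambda^j$ has law $\nu$ under $P^j$ for both $j$. For the logarithmic terms, note that $G^2_T/\bar m=dQ/dP^2$ on $\FC_T$, and that $X^1$ and $X^2$ are $Q$-martingales. Thus
$$E^2\Big[\Lambda^2\log\frac{X^1_T}{X^2_T}\Big]=\bar m\,E^Q\Big[X^2_T\log\frac{X^1_T}{X^2_T}\Big]\le\bar m\,E^Q[X^1_T-X^2_T]=0.$$
The same holds with the indices exchanged. We are left with
\begin{equation}\label{key}
\begin{split}
c\,\Delta_T\le{}&\big[E^1R^1(T,X^1_T,\Lambda^1)-E^2R^1(T,X^1_T,\Lambda^2)\big]\\
&+\big[E^2R^2(T,X^2_T,\Lambda^2)-E^1R^2(T,X^2_T,\Lambda^1)\big].
\end{split}
\end{equation}

\emph{Step 2: the scenarios are equivalent.} Since $R^i\ge0$, Proposition \ref{UI} and \eqref{key} give $\Delta_\infty<\infty$. But $\Delta_T/2$ is the sum of the two relative entropies of $P^1$ and $P^2$ on $\FC_T$. Hence $P^1\sim P^2$ on $\FC_\infty$. By \eqref{bilip}, $\int_0^\infty(\beta^1_t-\beta^2_t)^2dt<\infty$ a.s. So $\Lambda^1=\Lambda^2=:\Lambda$ a.s.

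\emph{Step 3: the scenarios are equal.} Let $\Xi=dP^2/dP^1$. Since $\Lambda$ has the same law under both measures, $E^1[\Xi\mid\Lambda]=1$. Let $\TC^1_T=\sigma(Z^1_t:t\ge T)$. By backward martingale convergence and Proposition \ref{tail},
$$E^1[\Xi\mid\TC^1_T]\to1\quad\text{in }L^1(P^1).$$
The variable $R^1_T=R^1(T,X^1_T,\Lambda)$ is $\TC^1_T$-measurable. So $(E^1-E^2)[R^1_T\wedge K]\to0$ for each $K$, and therefore
$$\limsup_{T\to\infty}\,(E^1-E^2)R^1_T\le\sup_TE^1\big[(R^1_T-K)^+\big].$$
By Proposition \ref{UI} the right side tends to $0$ as $K\to\infty$. The second bracket in \eqref{key} is treated in the same way. Since $\Delta_T$ is nondecreasing, we conclude that $\Delta_\infty=0$.

By \eqref{bilip}, the processes $\beta^1_t$ and $\beta^2_t$ coincide. Then \eqref{Z} gives $Z^1=Z^2$. For $t>0$ the law of $Z^1_t$ has full support, so the two profiles are equal. As $\xi^i(0,0)=-\log\bar m$, we get $\xi^1=\xi^2$. Then \eqref{chiint} gives $\chi^1=\chi^2$, and hence $u^1=u^2$.
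\end{proof}

\begin{corollary}\label{cor}
Assume (A1)--(A3), and let $u$ be a robust forward utility.
\begin{enumerate}
\item[a)] Its relative risk aversion is at least $1$ everywhere. It equals $1$ at some point if and only if $\nu_u=\delta_l$ for some $l>0$. In that case
\begin{equation}\label{log}
u(t,x)=l\log x-\int_0^tF(r,l)\,dr+\mathrm{const}.
\end{equation}
\item[b)] In the worst case scenario, a.s.\ on $\{\Lambda>0\}$,
$$\hat\pi_t/\hX_t-\theta\big(t,1/(1+\Lambda)\big)\to0.$$
That is, the investor ends up holding the optimal proportions of the logarithmic investor \eqref{log} with the random weight $l=\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
a) The relative risk aversion is $m/w\ge1$. The function \eqref{log} solves \eqref{hjb} and has measure $\delta_l$. By Theorem \ref{main}c) it is the only solution with this measure. Suppose $m=w$ at $(t,z)$. By \eqref{chiint}, $\beta(t,\cdot)$ is constant on $(-\infty,z]$. The function $\beta_z\ge0$ solves a linear parabolic equation, so by the strong maximum principle it vanishes at all later times. Then $\beta$ is constant at these times, and $\nu_u$ is a Dirac mass.

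b) Along the optimal path both $w$ and $m$ tend to $\Lambda$. Now use Proposition \ref{dual}b) and \eqref{bilip}.
\end{proof}

\begin{remark}
Without model uncertainty, every power utility generates a forward utility \cite{MZ}. Corollary \ref{cor}a) shows that any penalty satisfying (A1)--(A3), however heavy, excludes every initial utility whose relative risk aversion is below $1$ somewhere.
\end{remark}

\subsection{Illustrating examples}

\begin{example}
Let $\rho(t,\vt)=\frac12|\vt-\lambda(t)|^2$, and put $\tau(t)=\int_0^t|\lambda(r)|^2dr$. Then
$$\theta=k\lambda,\qquad\Sigma=\lambda,\qquad H=-\tfrac12|\lambda|^2k(1-k),$$
and \eqref{xi} is a linear equation for $e^\xi$. Given $\nu$ with mean $\bar m$, and with $k=1/(1+l)$, put
$$e^{\xi(t,z)}=\frac1{\bar m}\int e^{kz+\frac12k(1-k)\tau(t)}\,\nu(dl),\qquad\chi(t,z)=\frac1{\bar m}\int l\,e^{kz+\frac12k(1-k)\tau(t)}\,\nu(dl),$$
and $u(t,\chi)=z-\xi$. Here $Z_t=\int_0^t\lambda\cdot dW-\tau(t)/2$, so the worst case measure is the mixture $\int P^{k\lambda}\,\nu(dl)$. Under $P^{k\lambda}$ we have $\beta_\infty=k$, for $\nu$-a.e.\ $l$. Hence $\nu_u=\nu$.

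Thus the investor behaves like a Bayesian with a prior on the fraction $k$ of the risk premium that is real. For $\nu=\delta_1$ we get $\hat\pi/\hX=\lambda/2$. When $d=1$ and $\sigma=1$, this is the half Merton proportion found in \cite[Example 3.1]{OS}.
\end{example}

\begin{example}
Let $\rho$ satisfy (A1)--(A3) and be independent of $t$. Take $l_0>l_1\ge0$ and put $k_i=1/(1+l_i)$. Let $\bar H$ be the affine function that agrees with $H$ at $k_0$ and $k_1$, and let $s$ be its slope. Every solution $\phi:\RB\to(k_0,k_1)$ of
$$a(\phi)\,\phi'=\bar H(\phi)-H(\phi)$$
gives a profile $\beta=\phi(z-st)$. By \eqref{energy}, $\beta_\infty\in\{k_0,k_1\}$.

In the time-independent case $\LC F(w)=0$, since $F(w)=-H(\beta)/\beta$ and $(H/k)_k=a$. So the law $\nu$ of $\Lambda$ is determined by
$$\int F\,d\nu=F\big(1/\phi(0)-1\big).$$
As $\phi(0)$ runs through $(k_0,k_1)$, we obtain every measure with support $\{l_0,l_1\}$. By Theorem \ref{main}, the robust forward utilities with two-point measures are exactly those given by these viscous shock waves.
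\end{example}

\appendix
\section{Auxiliary results}\label{app}

Items (a)--(d) are standard. The equations are backward in time, so their regularity at time $t$ is inherited from later times and holds up to $t=0$.

\medskip\noindent
(a) \emph{The quasilinear equation} \cite[Chapters IV and V]{LSU}. A classical solution of \eqref{cl} on $[0,T+1]\times\RB$ with values in $[0,1]$ has all its derivatives bounded on $[0,T]\times\RB$. The bounds depend only on $T$, $\rho$ and the order of the derivative. For terminal data with values in $[0,1]$ and bounded derivatives of all orders, there is a unique solution with bounded derivatives, and the bounds depend on the data only through these norms. By the maximum principle it takes values in $[0,1]$, and it is nondecreasing if the data are. By compactness and uniqueness it depends continuously on data that vary with uniformly bounded derivatives. The same is then true of the law of the associated diffusion.

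\medskip\noindent
(b) \emph{Linear equations} \cite{Fr,LSU}. Consider a uniformly parabolic backward operator whose coefficients are smooth, with bounded derivatives on each strip. Its diffusion has a positive transition density. Expectations of bounded Borel terminal data are smooth solutions before the terminal time. Locally bounded pointwise limits of solutions are smooth solutions. A nonnegative solution that vanishes at $(t,z)$ vanishes on $[t,\infty)\times\RB$, also when there is a locally bounded zero order term.

\medskip\noindent
(c) \emph{BMO martingales} \cite[Theorems 2.3 and 3.1]{K}. Let $N$ be a continuous local martingale with $N_0=0$ and $E[\langle N\rangle_\infty-\langle N\rangle_\tau\mid\FC_\tau]\le K$ for all stopping times $\tau$. Then its stochastic exponential is a uniformly integrable martingale with positive limit. This limit has $L^p$ norm at most $K'$, where $p>1$ and $K'$ depend only on $K$.

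\medskip\noindent
(d) \emph{The Poincar\'e--Miranda theorem.} Let $\Phi:[-K,K]^n\to\RB^n$ be continuous, with $\Phi_j\ge0$ on $\{y_j=-K\}$ and $\Phi_j\le0$ on $\{y_j=K\}$ for each $j$. Then $\Phi$ has a zero.

\medskip\noindent
(e) \emph{Small balls.} Let $dZ=h\,dt+\sqrt{2a}\,dB$, with $|h|\le C$ and $0<\underline a\le a\le\overline a$. Put $\gamma=\underline a/(2\overline a)$. Then
$$P(|Z_T-y|\le\epsilon)\le C_T\,\epsilon^\gamma\qquad\text{for all }y\in\RB,\ \epsilon>0,$$
where $C_T$ depends only on $T$ and these bounds.

To see this, put $s=\epsilon^2+T-t$ and $g(t,z)=s^{-\gamma}\exp(-(z-y)^2/(4\overline as))$. Then $g_t+ag_{zz}\le0$. So when $h=0$ the probability is at most $e^{1/(4\overline a)}T^{-\gamma}\epsilon^{2\gamma}$. The general case follows from Girsanov's theorem and the Cauchy--Schwarz inequality.

\end{document}
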